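# Non-Parametric Function Estimation with Variable Order Constraints: A Short Proof of the Dechevsky–MacGibbon Risk Bound, with a Corrected Constant

Claude

*Autonomous unpublished manuscript*

**Abstract**

A function known to lie between two given functions can be estimated by truncating a preliminary estimator and smoothing the result. Dechevsky and MacGibbon (2009b) showed that this preserves the rate of the $L_p$-risk, $1\le p\le\infty$, for bandwidths in a range determined by moduli of smoothness of the function and of the constraints. We give a self-contained proof based on one deterministic inequality. For truncation at the constraints themselves we obtain their theorem with a smaller constant. For general constraints we treat the same estimator, under the same hypotheses and on the same bandwidth range, and obtain the same rate with a corrected constant that depends on the dimension. An example shows that the printed constant is false on that range. We recover it after rescaling the two thresholds that involve the constraints.

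## 1 Introduction

Let $f:\mathbb R^d\to\mathbb R$ be a density or regression function with $v\le f\le w$, where $v$ and $w$ are known measurable functions. A rate-optimal estimator $\widehat f$, such as that of Delyon and Juditsky (1996) or Lepski et al. (1997), need not respect these bounds. Dechevsky and MacGibbon (2009a) proposed a remedy for constant bounds. They extended it to variable bounds in Dechevsky and MacGibbon (2009b), cited below as DM. Our purpose is to simplify the proof of the main result of DM, their Theorem 3.1, together with that of its companion, Theorem 2.1.

We first recall their estimators. Fix an even kernel $\Phi\ge0$ with integral one, supported in the unit ball. For $\varepsilon>0$ put

$$\Phi_\varepsilon(x)=\varepsilon^{-d}\Phi(x/\varepsilon),\qquad C_\Phi=\operatorname{diam}\operatorname{supp}\Phi,\qquad h=C_\Phi\varepsilon .$$

**Definition 1.1** *Given measurable truncation levels $a(x)$ and $b(x)$, set*

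$$g=\min\{b,\max\{a,\widehat f\}\},\qquad \widehat f_{+,\varepsilon}=\Phi_\varepsilon*g. \tag{1}$$

*The levels intended for convex $v$ and concave $w$ are*

$$a=v,\qquad b=w. \tag{2}$$

*The levels intended for general constraints are the Baire functions*

$$a(x)=\sup_{|y-x|\le 2h}v(y),\qquad b(x)=\inf_{|y-x|\le 2h}w(y). \tag{3}$$

*If the lower (upper) constraint is absent, take $a\equiv-\infty$ (respectively $b\equiv+\infty$).*

DM analyse the choice (3) by comparing it with the choice (2), which splits the risk into two terms. For the first term they refer to the proof of the main theorem of their earlier paper. For the second they use two lemmas of that paper and a further lemma with five cases.

We compare $g$ directly with $f$, for arbitrary levels $a$ and $b$. The resulting Lemma 2.1 needs only the evenness of $\Phi$ and Minkowski's inequality, and it gives both theorems. The intermediate estimator, the case analysis and all appeals to the earlier paper disappear. The condition $a\le b$, which DM impose on the support of $f$, is also unnecessary for the risk bound.

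One point of the statement has to change. Theorem 3.1 of DM specifies both a numerical constant and a bandwidth range, and Proposition 3.1 below shows that the two are incompatible. We prove a bound with a free parameter. One value of the parameter gives exactly their range, and another gives their constant.

The ingredients are classical. That truncation contracts distances is folklore; for constant bounds see Chen et al. (2018, Theorem 1). Writing the bias of an even kernel through second differences is a standard device of approximation theory (see DeVore and Lorentz (1993)). Lemma 3.1 is a form of the dilation property of averaged moduli (see Sendov and Popov (1988)). The use of these moduli to measure the cost of (3) is due to DM.

Sections 2 and 3 state the results for (2) and (3), respectively. Section 4 draws consequences, Section 5 gives the proofs, and Section 6 discusses the constants. The moduli $\omega_2$ and $\tau_1$ and the remaining notation are defined in the Appendix.

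## 2 Convex lower and concave upper constraints

Throughout, $1\le p\le\infty$; this is the exponent $p_1$ of DM. The following inequality holds for every sample and for any levels, ordered or not.

**Lemma 2.1** *Suppose that $f$, $\widehat f$ and $e:=\max\{a-f,\ f-b,\ 0\}$ belong to $L_p(\mathbb R^d)$. Then, for every $\varepsilon>0$,*

$$\|\widehat f_{+,\varepsilon}-f\|_p\le\|\widehat f-f\|_p+\|e\|_p+\tfrac12\,\omega_2(f;\varepsilon)_p . \tag{4}$$

Let $0<\rho<\infty$, let $K,L>0$, and let $\alpha,\beta\in\Omega(\delta_0)$. Let $\widehat f$ be based on $N$ observations. Both theorems assume

$$f\in L_p,\qquad v\le f\le w,\qquad \omega_2(f;\delta)_p\le L\beta(\delta)\quad(0<\delta\le\delta_0), \tag{5}$$

$$E\|\widehat f-f\|_p^\rho\le K\alpha(1/N)\qquad(N>N_0). \tag{6}$$

DM assume $\|f\|_W\le L$ for a space $W$ on which $\omega_2(\cdot\,;\delta)_p\le\beta(\delta)\|\cdot\|_W$. This implies the last part of (5), and no other property of $W$ will be needed. To write their constants compactly, put

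$$\rho_1=\max\{1,\rho\},\qquad\theta=\rho/\rho_1,\qquad A=3+2^\theta,\qquad M_N=A^{1/\theta}\big(K\alpha(1/N)\big)^{1/\rho}. \tag{7}$$

**Theorem 2.1** *Assume (5) and (6), and use the levels (2). If $N>N_0$ and $0<\varepsilon\le\beta^{-1}(2M_N/L)$, then*

$$E\|\widehat f_{+,\varepsilon}-f\|_p^\rho\le(1+A)^{\rho_1}K\alpha(1/N). \tag{8}$$

This is Theorem 2.1 of DM, with $1+A$ in place of their $2A$. Convexity and concavity serve only to make the estimator obey the constraints, as follows.

**Lemma 2.2** *Use the levels (2), with $v\le w$. If $v$ is convex and $w$ is concave on $\bar B(x,h/2)$, then $v(x)\le\widehat f_{+,\varepsilon}(x)\le w(x)$.*

## 3 General variable order constraints

For the levels (3), the function $e$ is bounded by local oscillations of $v$ and $w$ at radius $2h$. The hypotheses of DM concern the step $h$, and the next lemma passes from one scale to the other.

**Lemma 3.1** *Put $c_1=4$, and $c_d=2\cdot5^d$ for $d\ge2$. For every $u:\mathbb R^d\to\mathbb R$ and $h>0$,*

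$$\|\operatorname{osc}(u,\cdot\,;2h)\|_p\le c_d\,\tau_1(u;h)_p .$$

As in DM, let $v$ and $w$ belong to (quasi-)Banach spaces $W_-$ and $W_+$, and let $\gamma_\pm\in\Omega(\delta_0)$ satisfy

$$\tau_1(v;\delta)_p\le\gamma_-(\delta)\|v\|_{W_-},\qquad \tau_1(w;\delta)_p\le\gamma_+(\delta)\|w\|_{W_+}\qquad(0<\delta\le\delta_0). \tag{9}$$

For $\lambda>0$ define

$$\varepsilon_N(\lambda)=\min\left\{\beta^{-1}\!\Big(\frac{2M_N}{L}\Big),\ \frac1{C_\Phi}\gamma_-^{-1}\!\Big(\frac{\lambda M_N}{\|v\|_{W_-}}\Big),\ \frac1{C_\Phi}\gamma_+^{-1}\!\Big(\frac{\lambda M_N}{\|w\|_{W_+}}\Big)\right\}. \tag{10}$$

Formula (14) of DM is $\varepsilon_N(2)$. Let $m\in\{1,2\}$ be the number of constraints present. Terms that refer to an absent constraint are omitted throughout.

**Theorem 3.1** *Assume (5), (6) and (9), and use the levels (3). If $\lambda>0$, $N>N_0$ and $0<\varepsilon\le\varepsilon_N(\lambda)$, then*

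$$E\|\widehat f_{+,\varepsilon}-f\|_p^\rho\le(2+mc_d\lambda)^{\rho_1}A^{\rho_1}K\alpha(1/N). \tag{11}$$

*In particular, the factor in front of $A^{\rho_1}K\alpha(1/N)$ is:*

*(A) $(2+2mc_d)^{\rho_1}$ on the whole range $(0,\varepsilon_N(2)]$ of DM;*

*(B) that of DM, namely $4^{\rho_1}$ for two constraints and $3^{\rho_1}$ for one, on the range $(0,\varepsilon_N(1/c_d)]$.*

DM state the factor $4^{\rho_1}$ on the range $(0,\varepsilon_N(2)]$. This fails in every dimension, even for Lipschitz constraints.

**Proposition 3.1** *Let $p=\infty$, $\rho\ge1$ and $C_\Phi=2$. There are $f,v,w$ satisfying the hypotheses of Theorem 3.1 of DM with the following property. For every $\widehat f$ satisfying (6), every $N>N_0$ with $M_N\le1/5$, and $\varepsilon=\varepsilon_N(2)$, the estimator with levels (3) satisfies*

$$E\|\widehat f_{+,\varepsilon}-f\|_\infty^\rho>4^{\rho_1}A^{\rho_1}K\alpha(1/N).$$

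The ordering of the levels matters only for the constraints themselves.

**Lemma 3.2** *Use the levels (3). If $a\le b$ on $\bar B(x,h/2)$, then $v(x)\le\widehat f_{+,\varepsilon}(x)\le w(x)$.*

Lemmas 2.2 and 3.2 are local forms of Lemmas 2.1 and 3.1 of DM. We assert them only at points where their local hypotheses hold. Neither is used in the risk bounds.

## 4 Applications

By Theorem 3.1(A), the rate of $\widehat f$ is preserved on the full bandwidth range of DM. The correction of the constant therefore does not affect the rates that they derive from the theorem for wavelet and kernel estimators.

Comparing $g$ directly with $f$ also gives a bandwidth condition that requires no regularity of the constraints.

**Corollary 4.1** *Assume (5) and (6), but not (9), and use the levels (3). If $N>N_0$, $0<\varepsilon\le\beta^{-1}(2M_N/L)$ and $\tau_1(f;C_\Phi\varepsilon)_p\le M_N/c_d$, then*

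$$E\|\widehat f_{+,\varepsilon}-f\|_p^\rho\le3^{\rho_1}A^{\rho_1}K\alpha(1/N).$$

## 5 Proofs

**Proof of Lemma 2.1.** We have $\min\{b,\widehat f\}\le g\le\max\{a,\widehat f\}$, while $b\ge f-e$ and $a\le f+e$. Hence

$$|g-f|\le|\widehat f-f|+e. \tag{P1}$$

Since $\Phi_\varepsilon$ is even and has integral one, for almost every $x$

$$\widehat f_{+,\varepsilon}(x)-f(x)=\int_{|t|\le\varepsilon}\Phi_\varepsilon(t)\left[(g-f)(x-t)+\frac{f(x+t)-2f(x)+f(x-t)}2\right]dt .$$

For each $|t|\le\varepsilon$, the bracket has $L_p(dx)$-norm at most $\|g-f\|_p+\frac12\omega_2(f;\varepsilon)_p$. Minkowski's integral inequality and (P1) give (4). □

**Proof of Theorem 2.1.** By (5) and the choice of $\varepsilon$, we have $\frac12\omega_2(f;\varepsilon)_p\le M_N$. So for any levels with $\|e\|_p\le sM_N$, where $s\ge0$ is a constant, (4) gives almost surely

$$\|\widehat f_{+,\varepsilon}-f\|_p\le\|\widehat f-f\|_p+(1+s)M_N .$$

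The functional $X\mapsto(E|X|^\rho)^{1/\rho_1}$ is subadditive. This is Minkowski's inequality for $\rho\ge1$, and follows from $(x+y)^\rho\le x^\rho+y^\rho$ for $\rho<1$. Using (6), (7) and $(1+s)^\theta\le1+s$, we get

$$\big(E\|\widehat f_{+,\varepsilon}-f\|_p^\rho\big)^{1/\rho_1}\le\big(1+(1+s)A\big)\big(K\alpha(1/N)\big)^{1/\rho_1}. \tag{P2}$$

For the levels (2) we have $e=0$, and (P2) with $s=0$ is (8). □

**Proof of Lemma 3.1.** The oscillation on a union of two intersecting sets is at most the sum of the two oscillations. Finitely many closed balls with connected union can be listed so that each after the first meets an earlier one. The oscillation on their union is therefore at most the sum of the oscillations on the balls.

For $d=1$, cover $[x-2h,x+2h]$ by the four intervals of length $h$ centred at $x\pm h/2$ and $x\pm3h/2$. As a function of $x$, each of the four oscillations has norm $\tau_1(u;h)_p$.

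For $d\ge2$, let $Z\subset\bar B(0,2)$ be a maximal set with mutual distances greater than $1$. The balls $\bar B(z,1)$, $z\in Z$, cover $\bar B(0,2)$. The balls $\bar B(z,1/2)$ are disjoint and lie in $\bar B(0,5/2)$, so $\#Z\le5^d$. Thus

$$\operatorname{osc}(u,x;2h)\le\sum_{z\in Z}\operatorname{osc}(u,x+hz;h),$$

and each summand has norm $2\tau_1(u;h)_p$. □

**Proof of Theorem 3.1.** Since $v\le f\le w$,

$$e\le(a-v)+(w-b)\le\operatorname{osc}(v,\cdot\,;2h)+\operatorname{osc}(w,\cdot\,;2h).$$

Lemma 3.1, (9) and (10) give $\|e\|_p\le mc_d\lambda M_N$. Apply (P2) with $s=mc_d\lambda$, and note that $1+(1+s)A\le(2+s)A$. □

This completes the proofs of both theorems. We turn to the supplementary statements.

**Proof of Proposition 3.1.** Take

$$f(x)=v(x)=\min\{|x|-1,\,0\},\qquad w\equiv1 .$$

Let $W=W_-=W_+$ be the space of bounded Lipschitz functions, with norm $\max\{\sup|u|,\operatorname{Lip}u\}$. It embeds in $L_\infty$, and $f,v,w$ have norm one. Every $u\in W$ satisfies $\omega_2(u;\delta)_\infty\le2\delta\|u\|_W$ and $\tau_1(u;\delta)_\infty\le\delta\|u\|_W$. Also $v<w$ and $a\le0<b\equiv1$ everywhere. The hypotheses of DM thus hold with $L=\delta_0=1$, $\beta(\delta)=2\delta$ and $\gamma_\pm(\delta)=\delta$.

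By (10), $\varepsilon=M_N\le1/5$. Since $2h=4\varepsilon$, for $|t|\le\varepsilon$ we have $g(t)\ge a(t)=|t|+4\varepsilon-1$, whatever $\widehat f$ is. Therefore

$$\widehat f_{+,\varepsilon}(0)-f(0)\ge\Big(4+\int|t|\,\Phi(t)\,dt\Big)M_N>4M_N .$$

As $g$ is bounded, $\widehat f_{+,\varepsilon}-f$ is continuous, so its $L_\infty$-norm obeys the same lower bound. Finally, $(4M_N)^\rho=4^{\rho_1}A^{\rho_1}K\alpha(1/N)$ for $\rho\ge1$. □

**Proof of Lemmas 2.2 and 3.2.** The support of $\Phi_\varepsilon$ is symmetric and has diameter $h$. Hence $\widehat f_{+,\varepsilon}(x)$ is an average of the numbers $\frac12\big(g(x+t)+g(x-t)\big)$ with $|t|\le h/2$.

In Lemma 2.2, each of these is at least $\frac12\big(v(x+t)+v(x-t)\big)\ge v(x)$, and similarly at most $w(x)$. In Lemma 3.2, we have $v(x)\le a(y)\le g(y)\le b(y)\le w(x)$ for $y=x\pm t$. □

**Proof of Corollary 4.1.** Since $v\le f\le w$, both $a-f$ and $f-b$ are at most $\operatorname{osc}(f,\cdot\,;2h)$. Lemma 3.1 gives $\|e\|_p\le M_N$. Apply (P2) with $s=1$. □

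## 6 Concluding remarks

**Remark 6.1** The discrepancy in Proposition 3.1 can be traced to two places in DM. The proof of their Lemma P1 uses Baire functions of step $C_\Phi\varepsilon$, whereas their estimator uses step $2C_\Phi\varepsilon$. Also, the requirement imposed at the end of their proof of Theorem 3.1 corresponds to $\lambda=1$, whereas their formula (14) has $\lambda=2$. Formally setting $c_d=\lambda=1$ in (11) gives their factors. By part (B), their statement becomes true as printed if $\tau_1$ in their hypothesis is replaced by the equivalent modulus $2c_d\tau_1$.

**Remark 6.2** Exponential dependence on $d$ cannot in general be removed from part (A). Take $p=\rho=1$, no upper constraint, and $\widehat f=f=v=u$, where $u$ is the indicator of $\bar B(0,\eta)$. Let $W=W_-$ be the span of $u$, with $\|u\|_W=L=1$, and put

$$\beta(\delta)=\omega_2(u;\delta)_1+\eta\delta,\qquad\gamma_-(\delta)=\tau_1(u;\delta)_1+\eta\delta .$$

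Fix $N$ and $\varepsilon\le\delta_0/2$, and choose $K$ so that $2M_N=\gamma_-(h)$. Let $V$ be the volume of $\bar B(0,h)$. As $\eta\to0$ we have $M_N\to V/4$ and $\beta(\varepsilon)\to0$, so eventually $\varepsilon\le\varepsilon_N(2)$. Convolution with $\Phi_\varepsilon$ preserves integrals, whence

$$\|\widehat f_{+,\varepsilon}-f\|_1\ge\int(a-u)\ge2^dV .$$

In this case no factor smaller than $2^{d+2}$ is possible. For $d=1$ this lower bound is $8$, and part (A) gives $10$.

## Appendix: Preliminaries and notation

$\bar B(x,t)$ is the closed Euclidean ball, and $\|\cdot\|_p$ is the norm of $L_p(\mathbb R^d)$. Estimators are jointly measurable in the sample and in $x$.

$\Omega(\delta_0)$ is the class of strictly increasing functions on $[0,\delta_0]$ that vanish and are continuous at $0$. For $\beta\in\Omega(\delta_0)$, the inequality $\delta\le\beta^{-1}(t)$ means that $\delta\le\delta_0$ and $\beta(\delta)\le t$. This is the usual meaning whenever $\beta^{-1}(t)$ exists.

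The second integral modulus and the local oscillation are

$$\omega_2(u;\delta)_p=\sup_{|t|\le\delta}\|u(\cdot+t)-2u+u(\cdot-t)\|_p,\qquad \operatorname{osc}(u,x;t)=\sup_{\bar B(x,t)}u-\inf_{\bar B(x,t)}u .$$

The averaged modulus, in the normalization of DM, is $\tau_1(u;\delta)_p=\|\omega_1(u,\cdot\,;\delta)\|_p$, where

$$\omega_1(u,x;\delta)=\begin{cases}\operatorname{osc}(u,x;\delta/2),&d=1,\\[2pt] \frac12\operatorname{osc}(u,x;\delta),&d\ge2.\end{cases}$$

In several variables DM write $\omega_1$ as the $K$-functional

$$\inf_{u=u_0+u_1}\Big\{\sup_B|u_0|+\delta\sum_{i=1}^d\|\partial_iu_1\|_{L_\infty(B)}\Big\},\qquad B=\bar B(x,\delta),$$

with $u_1$ Lipschitz. The norm of $u_0$ is read as a true supremum, since (3) depends on individual values of $v$ and $w$. This infimum equals $\frac12\operatorname{osc}(u,x;\delta)$. Indeed, the oscillation is at most twice the expression in braces, with equality when $u$ is bounded on $B$ and $u_1\equiv\frac12(\sup_Bu+\inf_Bu)$. If this definition is used for $d=1$ as well, Lemma 3.1 still holds with $c_1=4$, by covering with two intervals of length $2h$.

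Local suprema and infima over balls of a fixed radius $t>0$ are Lebesgue measurable. To see this, let $G=\{u>c\}$. The set $\{x:\sup_{\bar B(x,t)}u>c\}$ consists of the open set $\{\operatorname{dist}(\cdot,G)<t\}$ and a part of the closed set $F=\{\operatorname{dist}(\cdot,G)=t\}$. Each point of $F$ lies on the boundary of an open ball disjoint from $F$. So $F$ has no density points and is a null set.
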